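# What Is Distribution Matching Worth? Minimax Rates for RCT-Based Treatment Effect Estimation Under Covariate Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) can borrow from an observational study (OS) with different covariates by embedding both in a common space, often with a penalty that matches the two embedding distributions. We ask how many trial participants this matching is worth. For Hölder encoders and a fully known OS, we determine the minimax risk for the conditional average treatment effect (CATE) up to constant factors. The result is uniform in the trial size $n$, the effect size $\eta$, population shift, confounding, and the strength $\lambda$ with which shared variables track, or *anchor*, some embedding coordinates. We assume that the effect depends on an unanchored coordinate. If two or more directions of the trial-only covariates are unanchored, the OS does not improve the rate, even under exact matching. If exactly one is, matching raises the effective sample size from $n\eta^2$ to at least $n\lambda\eta$, the geometric mean of $n\eta^2$ and $n\lambda^2$. It can also recover the shape of an effect that is too small for the trial to detect. An optimal estimator ranks units along the level curves of the anchors and calibrates on thin tubes around those curves.

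## 1 Introduction

Treatment effects are often small compared with outcome noise, which makes their heterogeneity hard to learn. If the CATE has size $\eta$ and the noise has unit variance, a trial of $n$ participants is worth $n\eta^2$ observations for learning its shape. A trial just powered for an average effect of that size has $n\eta^2$ of order one. A large OS may reveal the shape, but in terms of covariates $V$ that the trial never recorded. The trial records $U$ instead, and only a block $Z$ is common to both.

CALM (Asiaee and Pal, 2026a) bridges this gap with two encoders into a common space. It freezes the OS outcome heads and fits the trial encoder by an outcome loss plus an alignment penalty. The penalty is a maximum mean discrepancy between the embedding laws, or a distance conditioned on $Z$.

**The value of matching is unknown.** The CALM risk bound takes the unit-level alignment error $r_\phi^2$ as an input. No unit appears in both sources, however, so a penalty can only compare distributions. The bound does not say whether this comparison teaches anything beyond what trial outcomes and shared covariates already teach.

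**Our contribution: the exact rate.** Let $U$ have dimension $p$, and let the encoder have smoothness $\beta$. Suppose that shared covariates and baseline outcomes track $k$ embedding coordinates with signal strength $\lambda$, and that the effect also depends on another coordinate. Write the minimax risk as $\eta^2(1\vee n_{\rm eff})^{-2\beta/(2\beta+p)}$. Without confounding, the answer is as follows.

| Information available | $n_{\rm eff}$ |
|---|---|
| Trial alone | $n\eta^2$ |
| OS heads and anchors, no matching | $n\eta^2$ |
| Also exact matching, $p-k\ge2$ | $n\eta^2$ |
| Also exact matching, $p-k=1$ | $\max\{n\eta^2,\ n\lambda\eta,\ (n\lambda^2)^{\frac{2\beta+p}{2\beta+p+1}}\}$ |

All four rows have the same order when $\eta$ is fixed, so an analysis at fixed effect size cannot see the gain. We prove three things.

1. **Sharp risk bounds.** Upper and lower bounds agree without logarithmic factors, including under population shift and confounding.
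2. **An optimal estimator.** It corrects conditional ranks on tubes whose length depends on the effect size.
3. **A criterion for borrowing.** We give necessary and sufficient conditions for a rate gain, and the minimax rate of $r_\phi^2$ in the case where gains occur.

**Relation to CALM.** We keep the frozen OS heads and the final pseudo-outcome correction, and we count the cost of learning the trial encoder. Our lower bounds apply to every estimator, and hence to every alignment penalty.

## 2 Related Work

Trial-based correction of observational models is developed by Kallus et al. (2018) and Asiaee et al. (2025). Different covariate sets are treated by Bica and van der Schaar (2022), Pal et al. (2026), and Asiaee and Pal (2026a, 2026b). The bounds in the last two papers take the alignment error as given.

Work on unpaired alignment gives conditions for identifying a map between domains (Shrestha and Fu, 2024; Shrestha et al., 2026; Syrota et al., 2026; Botvinick-Greenhouse and Yang, 2026). The closest idea is due to Xi et al. (2024), who use the class probabilities of a shared label as common coordinates and show that these are not injective when there are too few classes. Our anchors follow their idea, and our results concern that non-injective case. Minimax rates for maps learned from unpaired samples are known under monotonicity (Rigollet and Weed, 2019) or gradient structure (Hütter and Rigollet, 2021; Li et al., 2026). Our encoders need neither. Hou and Zheng (2026) show that known marginals can reduce the asymptotic error of linear regression. To our knowledge, the geometric-mean rate and the threshold at one unanchored direction are new.

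Several ingredients are borrowed. Recovering a scalar latent variable as a conditional rank is classical (Rosenblatt, 1952; Matzkin, 2003). Our ranks condition on an estimated regressor, as in Mammen et al. (2012), and we debias their local moments with an influence-function correction of the kind used by Wu et al. (2026). The linearized problem resembles recovering one component of a flow from the others by mass conservation (O'Brien, 1970; Fournier et al., 2015). Our lower bound uses elongated versions of standard volume-preserving rotations (Hyvärinen and Pajunen, 1999).

## 3 Problem Setup and Background

### 3.1 Notation and Data Structure

Let $I=[0,1]$ and fix integers $1\le k<d\le p$. The OS has an encoder $H=\phi^o(V)\in I^d$, where $V$ may have any dimension. We call $T=H_{1:k}$ the *anchored coordinates*. The OS is infinitely large and reveals that

$$H\sim{\rm Unif}(I^d),\qquad Z\mid H\sim K_T,\qquad \mathbb E[Y\mid H,A=a]=m(T)+\tfrac a2\,\eta\,g(H)$$

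for $a\in\{-1,1\}$. Thus $K,m,g,\eta$ are known. Uniformity is a normalization: the Rosenblatt transform makes any smooth positive density on $I^d$ uniform, and it only reparametrizes $T$.

The trial supplies $n$ independent copies of $(U,Z,A,Y)$, with $U\in I^p$. The embedding of a trial unit is $H=\phi^r(U)$ for an unknown encoder $\phi^r$, and

$$Z\mid U\sim K_T,\qquad Y=m(T)+\tfrac A2\,\tau(U)+\xi,\qquad \tau=\eta\,g\circ\phi^r+\delta. \tag{1}$$

Here $A$ is a fair sign, $\xi\sim N(0,1)$, and $(U,Z)$, $A$, $\xi$ are independent. The target is the CATE $\tau$. The unknown discrepancy $\delta$ allows for confounding in the OS.

We write $\|f\|^2=\mathbb E|f(U)|^2$. The Hölder norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the top derivatives. For vector-valued maps we take the maximum over coordinates.

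### 3.2 Pseudo-Outcome Regression

The pseudo-outcome $\psi=2AY$ satisfies $\mathbb E[\psi\mid U]=\tau(U)$. We use the following result of Mourtada et al. (2021, Theorem 1). Suppose a response has conditional mean $f$ and conditional second moment at most $B^2$. Let $\hat f$ be its least-squares fit from $n$ observations over a linear space $\mathcal V$, truncated to $[-B,B]$. Then, for any design distribution,

$$\mathbb E\|\hat f-f\|^2\le\inf_{v\in\mathcal V}\|v-f\|^2+\frac{8B^2\dim\mathcal V}{n+1}. \tag{2}$$

Let $\mathcal V(s,\varrho)=\{0\}$ if $n\varrho^2\le1$. Otherwise let it consist of the piecewise polynomials of degree $\lceil s\rceil-1$ on a grid with $\lceil(n\varrho^2)^{1/(2s+p)}\rceil$ cells per side. If $\|f\|_{C^s}\lesssim\varrho$, Taylor's theorem gives

$$\inf_{v\in\mathcal V(s,\varrho)}\|v-f\|^2+\frac{\dim\mathcal V(s,\varrho)}n\lesssim\varrho^2(1\vee n\varrho^2)^{-\frac{2s}{2s+p}}. \tag{3}$$

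## 4 Rank Alignment with Tube Calibration

### 4.1 Core Idea: From Distributions to Ranks

We first describe the mechanism informally. If $p=k+1$, the level sets of $T$ are curves. If the last embedding coordinate is uniform on each curve, it equals a unit's rank along its curve.

The curves are estimated from noisy anchors, so rank errors accumulate like a random walk. In a tube of width $b$, the error accumulated over length $\ell$ has variance about $\ell/(n\lambda^2b^{p+1})$. Trial outcomes in the same tube estimate the current offset with variance about $1/(n\eta^2b^{p-1}\ell)$. At $\ell=b\lambda/\eta$, both variances equal $1/(n\lambda\eta\,b^p)$, as in ordinary regression with $n\lambda\eta$ observations.

If $p\ge k+2$, the level sets have room for rotations that preserve both the anchors and the distribution. Only treatment contrasts can detect these rotations.

### 4.2 Assumptions

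Fix $\beta\ge2$, $\gamma>0$ and $L\ge2$. The parameters $\eta,\lambda\in(0,1]$, $\kappa\in[0,1]$ and $\zeta\in[0,\infty]$ may vary with $n$.

**Assumption 1 (Smooth encoder).** The density of $U$ lies in $[1/L,L]$. The encoder is $\phi^r=\varphi_{1:d}$ for some $\varphi\in\Phi$, where $\Phi$ is the set of $C^1$ diffeomorphisms of $I^p$ with $\|\varphi\|_{C^\beta}\le L$ and $\det D\varphi\ge1/L$.

**Assumption 2 (Anchors of strength $\lambda$).** There are a known vector statistic $W=w(Z,Y)$ and a known map $\nu$ on $I^k$ with $\|\nu\|_{C^\beta}\le L$ and $|\nu(t)-\nu(t')|\ge|t-t'|/L$. Under every law in the model, $\mathbb E[W\mid U]=\nu(T)$, and each coordinate of $\lambda\{W-\nu(T)\}$ is conditionally sub-Gaussian with variance proxy $L^2$. If $t,t'$ differ only in coordinate $k$, then

$${\rm KL}(K_t,K_{t'})+\{m(t)-m(t')\}^2\le L\lambda^2|t-t'|^2. \tag{4}$$

So every anchor has strength at least of order $\lambda$, and the weakest has no more. Three examples are:

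- A noisy shared measurement $Z=\lambda T+N(0,\mathrm{Id})$, with $m=0$ and $W=Z/\lambda$.
- A categorical $Z$ whose class probabilities are bounded below and form a smooth embedding of $I^k$, with $m$ Lipschitz and $\lambda=1$.
- No shared covariates, $k=1$ and $m(t)=\lambda t$. The outcome is then its own anchor, with $W=Y/\lambda$.

**Assumption 3 (Outcome heads and outcome shift).** We have $|m|\le L$, $\|g\|_{C^\beta}\le L$, $\partial_dg\not\equiv0$ and $\|\delta\|_{C^\gamma}\le\kappa$.

Up to relabeling, $\partial_dg\not\equiv0$ says that the anchors do not determine the effect.

**Assumption 4 (Distribution matching).** In the trial, the conditional density $q$ of $H_{k+1:d}$ given $T$ satisfies $|q-1|\le\zeta$ almost everywhere.

Exact matching is $\zeta=0$, and $\zeta=\infty$ removes the assumption. The trial marginal of $T$ need not be uniform. Even exact matching leaves a rich class: it admits every $\varphi\in\Phi$ with $\det D\varphi\le L$, by giving $U$ the density $\det D\varphi$.

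Implicit constants depend only on $p,\beta,\gamma,L,g$ and the dimension of $W$.

### 4.3 The Algorithm

The *trial-only estimator* applies (2) to $\psi$ over $\mathcal V(\beta,\eta)+\mathcal V(\gamma,\kappa)$. To decide whether to borrow, put

$$N=n\eta^2,\quad M=n\lambda^2,\quad b_0=(1\vee N)^{-\frac1{2\beta+p}},\quad \ell(b)=\min\Big\{1,\frac1{Nb^{2\beta+p-1}}\Big\}.$$

The function $\ell(\cdot)$ is nonincreasing, and $\ell(b_0)=b_0$. Define $b_1,b_2$ by

$$Mb_1^{2\beta+p+1}=\ell(b_1),\qquad b_2^\beta=\zeta\,\ell(b_2), \tag{5}$$

with $b_2=\zeta$ if $\zeta\in\{0,\infty\}$. Let $c_*\le1/2$ be a small positive constant. If $p\ge k+2$ or $b_1\vee b_2>c_*b_0$, return the trial-only estimator.

Otherwise $p=d=k+1$. Set $b=1/\lfloor1/(b_1\vee b_2)\rfloor$ and $\ell=\ell(b)$. Then $b\le2c_*b_0$ and

$$b\le\ell\le1,\qquad Mb^{2\beta+p+1}\ge\ell,\qquad \zeta\ell\le b^\beta. \tag{6}$$

Split the trial into three folds of size $n'=\lfloor n/3\rfloor$. Polynomials in Stages 1–3 have degree at most $\lceil\beta\rceil-1$.

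**Stage 1: Anchor regression.** On fold 1, regress $W$ on piecewise polynomials in $U$ over cells of side $b$, obtaining $\bar\nu$. Over a countable, uniformly dense subset of $\Phi$, choose $\hat\varphi$ that minimizes

$$\|\nu\circ\hat\varphi_{1:k}-\bar\nu\|_{L^2(du)}+\sqrt\ell\,\|\nu\circ\hat\varphi_{1:k}-\bar\nu\|_\infty$$

to within $b^\beta$. Put $\hat T=\hat\varphi_{1:k}(U)$ and $X=\hat\varphi_p(U)$. The variable $X$ need not be close to $H_p$. It serves only to order units along each curve.

**Stage 2: Rank alignment.** For a smooth $f$ and an interval $J\subset I$, define the debiased moment

$$\hat{\mathbb E}[f;J]=\frac1{n'}\sum_{i\in\text{fold 2}}\Big[f(\hat T_i)+Df(\hat T_i)\,D\nu(\hat T_i)^+\{W_i-\nu(\hat T_i)\}\Big]\mathbf 1\{X_i\in J\},$$

where $+$ denotes the pseudoinverse. We apply it entrywise to vectors and matrices.

Partition $I^k$ into cubes $Q$ of side $b$ with lower corners $t_Q$. Let $\pi_Q(t)$ be the vector of monomials in $(t-t_Q)/b$. Let $\omega_Q(t)=b^{-k}\omega((t-t_Q)/b)$, where $\omega$ is a fixed smooth density with compact support in $(0,1)^k$. The density of $T$ is bounded above and below, so

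$$\Gamma_Q=\mathbb E[(\omega_Q\pi_Q\pi_Q^\top)(T)]$$

has eigenvalues in a known interval $[c_\Gamma,C_\Gamma]\subset(0,\infty)$. Obtain $\hat\Gamma_Q$ from $\hat{\mathbb E}[\omega_Q\pi_Q\pi_Q^\top;I]$ by raising to $c_\Gamma$ any eigenvalue below it. Set

$$\hat\theta_Q(x)=\hat\Gamma_Q^{-1}\,\hat{\mathbb E}[\omega_Q\pi_Q;(0,x]],\qquad \tilde H=\pi_Q(\hat T)^\top\hat\theta_Q(X)\quad\text{when }\hat T\in Q.$$

**Stage 3: Preliminary CATE and tube basis.** Extend $g$ to a bounded function on $I^k\times\mathbb R$ with bounded, Lipschitz gradient. Put $\tilde\tau(U)=\eta\,g(\hat T,\tilde H)$. Let $\mathcal V_{\rm tube}$ be spanned by the entries of

$$\partial_pg(\hat T,\tilde H)\,\pi_Q(\hat T)\,\mathbf 1\{\hat T\in Q,\ j\ell<X\le(j+1)\ell\},$$

over all $Q$ and all integers $1\le j<1/\ell$. The first tube on each curve needs no correction, because ranks start at zero.

**Stage 4: CATE correction.** On fold 3, apply (2) to $\psi-\tilde\tau(U)$ over $\mathcal V_{\rm tube}+\mathcal V(\gamma,\kappa)$, obtaining $\hat v$. Return $\hat\tau=\tilde\tau+\hat v$.

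## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Minimax Risk

Fix any OS that satisfies Assumptions 2 and 3. Let $\mathcal R_n=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau\|^2$, where the supremum is over trial laws satisfying Assumptions 1–4. The estimator may use the OS and all class parameters. Define

$$\begin{aligned}
\rho_{\rm RCT}&=(1\vee n\eta^2)^{-\frac{2\beta}{2\beta+p}},&
\rho_{\rm align}&=\min\Big\{(n\lambda\eta)^{-\frac{2\beta}{2\beta+p}},\ (n\lambda^2)^{-\frac{2\beta}{2\beta+p+1}}\Big\},\\
\rho_{\rm cal}&=\kappa^2(1\vee n\kappa^2)^{-\frac{2\gamma}{2\gamma+p}},\quad&
\rho_{\rm shift}&=\min\Big\{\zeta^2,\ \Big(\frac{\zeta}{n\eta^2}\Big)^{\frac{2\beta}{3\beta+p-1}}\Big\}.
\end{aligned}$$

**Theorem 1 (Minimax risk of aligned borrowing).** Uniformly in $n\ge3$ and in $\eta,\lambda,\kappa,\zeta$,

$$\mathcal R_n\asymp\begin{cases}\eta^2\min\{\rho_{\rm RCT},\ \rho_{\rm align}+\rho_{\rm shift}\}+\rho_{\rm cal},&p=k+1,\\[2pt] \eta^2\rho_{\rm RCT}+\rho_{\rm cal},&p\ge k+2.\end{cases}$$

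The estimator of Section 4.3 attains this rate. The lower bound holds even if $U$ and $T$ are known to be uniform.

**Interpretation.** The term $\rho_{\rm align}$ is the cost of learning the encoder under exact matching. Its first branch uses tube calibration. Its second uses ranks alone, costs one extra dimension in the exponent, and does not depend on $\eta$. The terms $\rho_{\rm shift}$ and $\rho_{\rm cal}$ are the costs of population shift and confounding.

When $\zeta=0$ and $T$ is uniform, the whole law of $(Z,H)$ agrees across sources. The lower bound therefore also covers exact matching conditional on $Z$.

### 5.2 Comparison with Trial-Only Estimation

Write $\mathcal R_n^{\rm RCT}=\eta^2\rho_{\rm RCT}+\rho_{\rm cal}$ for the trial-only rate.

**Corollary 2 (When matching improves the rate).** Along any sequence of parameters, $\mathcal R_n=o(\mathcal R_n^{\rm RCT})$ if and only if all of the following hold.

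1. Exactly one direction is unanchored: $p=k+1$.
2. The anchors are detectable and stronger than the effect: $\lambda/\max(\eta,n^{-1/2})\to\infty$.
3. The populations are close: $\zeta\,(1\vee n\eta^2)^{(\beta-1)/(2\beta+p)}\to0$.
4. The discrepancy is cheap to learn: $\rho_{\rm cal}=o(\eta^2\rho_{\rm RCT})$.

Condition 1 fails whenever $d<p$. So if the effect depends on an unanchored coordinate, an unknown Hölder encoder that reduces the dimension of the trial covariates allows no rate gain.

Matching and anchors help only in combination.

**Proposition 3 (Neither ingredient suffices).** Let $p=k+1$. The minimax risk is of order $\mathcal R_n^{\rm RCT}$ in each of two cases:

1. $\zeta\ge1$.
2. $\zeta=0$, but the trial is observed only through $U$ and the oracle-augmented pseudo-outcomes $2A\{Y-m(T)\}$.

In our model $m(T)$ is the counterfactual mean outcome, the variance-minimizing augmentation of Asiaee et al. (2025). The gain in Theorem 1 thus comes from information that perfectly augmented pseudo-outcomes do not contain.

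### 5.3 The Alignment Error

For a learned trial encoder, the alignment error of CALM is $r_\phi^2=\|\hat\phi^r-\phi^r\|^2$.

**Corollary 4 (Minimax alignment error).** Suppose $p=k+1$, $\kappa=0$, $\eta\le\lambda$ and $|\partial_pg|\ge1/L$ on $I^p$. Then

$$\inf_{\hat\phi^r}\sup\mathbb E\,r_\phi^2\asymp\min\{\rho_{\rm RCT},\ \rho_{\rm align}+\rho_{\rm shift}\}.$$

### 5.4 Specialization to Two Trial Covariates

Take $p=d=2$, $k=1$, $\beta=2$ and $\zeta=\kappa=0$. Let there be no shared covariates, and let $m(t)=t$, so that baseline risk is the only anchor. Theorem 1 gives

$$\mathcal R_n/\eta^2\asymp\min\{(n\eta)^{-2/3},\ n^{-4/7}\},$$

compared with $(1\vee n\eta^2)^{-2/3}$ without matching. At $\eta=n^{-1/2}$, the relative error without matching stays bounded away from zero. With matching it is of order $n^{-4/7}$, although the sources share no units and no covariates.

## 6 Conclusion

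Distribution matching can replace the last missing anchor, at a quantifiable loss of precision. When two or more anchors are missing, it does not change the minimax rate.

The analysis has limits. The OS is treated as known, which strengthens the lower bounds and idealizes the upper bounds. Encoders do not depend on $Z$, have smoothness at least two, and come from orientation-preserving diffeomorphisms of a cube. The estimator uses the class parameters, and we make no claim that Stage 1 is computationally efficient. The negative results concern rates over Hölder classes, so they leave room for constant-factor gains and for gains with parametric encoders.

## References

- Asiaee, A., Di Gravio, C., Beck, C., Mei, Y., Pal, S., and Huling, J. D. (2025). Improving precision of RCT-based CATE estimation using data borrowing with double calibration. arXiv:2306.17478.
- Asiaee, A. and Pal, S. (2026a). Improving RCT-based treatment effect estimation under covariate mismatch via calibrated alignment. *UAI*. arXiv:2603.19186.
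- Asiaee, A. and Pal, S. (2026b). B-CALM: Bias-limited Bayesian borrowing for RCT-anchored treatment effects under covariate mismatch. arXiv:2607.04036.
- Bica, I. and van der Schaar, M. (2022). Transfer learning on heterogeneous feature spaces for treatment effects estimation. *NeurIPS*.
- Botvinick-Greenhouse, J. and Yang, Y. (2026). On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.
- Fournier, D., Gizon, L., Holzke, M., and Hohage, T. (2015). Pinsker estimators for local helioseismology. arXiv:1503.09084.
- Hou, Z. and Zheng, T. (2026). Target-aware linear regression under distribution shift. arXiv:2606.22775.
- Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12.
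- Kallus, N., Puli, A. M., and Shalit, U. (2018). Removing hidden confounding by experimental grounding. *NeurIPS*.
- Li, E., Cheng, W., and Wong, J. (2026). Learning near-identity transport from unlabelled particle snapshots. arXiv:2612.34155.
- Mammen, E., Rothe, C., and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics*, 40.
- Matzkin, R. L. (2003). Nonparametric estimation of nonadditive random functions. *Econometrica*, 71.
- Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4. arXiv:2102.12919.
- O'Brien, J. J. (1970). Alternative solutions to the classical vertical velocity problem. *Journal of Applied Meteorology*, 9.
- Pal, S., Huling, J. D., and Asiaee, A. (2026). Improving RCT-based CATE estimation under covariate mismatch via double calibration. arXiv:2603.17066.
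- Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.
- Shrestha, S. and Fu, X. (2024). Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*.
- Shrestha, S., Timilsina, S., Nguyen, H.-S., and Fu, X. (2026). Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.
- Syrota, S., Lopez I Serrano, A., Franck, J., and Hauberg, S. (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
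- Xi, J., Osea, J., Xu, Z., and Hartford, J. (2024). Propensity score alignment of unpaired multimodal data. *NeurIPS*. arXiv:2404.01595.

## Appendix A: Proofs

By the chain rule and the inverse function theorem, the maps $\varphi^{-1}$, $g\circ\phi^r$, $\nu\circ\varphi_{1:k}$ and $\hat\varphi\circ\varphi^{-1}$ have $C^\beta$ norms $O(1)$. The density of $\varphi(U)$ is bounded above and below. Assumption 2 gives $|D\nu^+|\le L$ in operator norm. Solving (5) gives

$$b_0^{2\beta}=\rho_{\rm RCT},\qquad b_1^{2\beta}=\rho_{\rm align},\qquad b_2^{2\beta}=\rho_{\rm shift}. \tag{7}$$

### Proof of Theorem 1: upper bound

By (2) and (3), the trial-only estimator has risk $O(\eta^2\rho_{\rm RCT}+\rho_{\rm cal})$. This proves the claim whenever the algorithm returns it. In the remaining case, (7) reduces the claim to

$$\mathbb E\|\hat\tau-\tau\|^2\lesssim\eta^2b^{2\beta}+\rho_{\rm cal}. \tag{8}$$

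Put $\epsilon=b^\beta/\sqrt\ell$. By (6) and $\beta\ge2$, we have $\epsilon\le b^{3/2}$. The choice of $c_*$ makes $b$ as small as needed.

*Step 1 (Anchor error).* We show that, on an event $\mathcal E$ determined by fold 1 with $\mathbb P(\mathcal E^c)\lesssim b^{2\beta}$,

$$\|\hat T-T\|\lesssim b^\beta,\qquad\|\hat T-T\|_\infty\lesssim\epsilon. \tag{9}$$

For a cell $R\subset I^p$ with rescaled monomials $\pi_R$, define

$$\hat\Sigma_R=\frac1{n'b^p}\sum_{U_i\in R}\pi_R(U_i)\pi_R(U_i)^\top,\qquad \Xi_R=\frac1{n'b^p}\sum_{U_i\in R}\pi_R(U_i)\{W_i-\nu(T_i)\}^\top.$$

The eigenvalues of $\mathbb E\hat\Sigma_R$ are bounded above and below, and (6) gives $nb^p\ge Mb^p\ge b^{-2\beta}$. By Bernstein's inequality and a union bound, the eigenvalues of every $\hat\Sigma_R$ are bounded above and below except with probability $O(b^{-p}e^{-c/b})$. On that event, comparison with a Taylor polynomial gives

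$$|\bar\nu-\nu\circ\varphi_{1:k}|\lesssim b^\beta+|\Xi_R|\quad\text{on }R.$$

Given such a design, the $\Xi_R$ are independent. Their entries are sub-Gaussian with variance proxy of order at most

$$(Mb^p)^{-1}\le b\epsilon^2\le b^{2\beta}.$$

Hence $\max_R|\Xi_R|\le\epsilon$ except with probability $O(b^{-p}e^{-c/b})$. Bernstein's inequality for sub-exponential variables gives $b^p\sum_R|\Xi_R|^2\lesssim b^{2\beta}$ except with probability $O(e^{-c/b})$.

On the intersection $\mathcal E$ of these events, the Stage 1 criterion is $O(b^\beta)$ at the true $\varphi$, and therefore at $\hat\varphi$. The triangle inequality and the lower Lipschitz bound on $\nu$ give (9).

Through Step 5, we condition on a realization of fold 1 in $\mathcal E$ and write $\mathbb E_2$ for expectation over fold 2.

*Step 2 (Ordering along curves).* Let $\chi=\hat\varphi\circ\varphi^{-1}$, so that $(\hat T,X)=\chi(H)$. For $j\le k$, the function $\chi_j(h)-h_j$ is $O(\epsilon)$ and has Lipschitz gradient. A one-sided difference quotient with step $\sqrt\epsilon$ shows that its gradient is $O(\sqrt\epsilon)$. Consequently

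$$\det D\chi=\partial_p\chi_p+O(\sqrt\epsilon).$$

Since $\det D\chi\asymp1$, we obtain $0<c\le\partial_p\chi_p\le C$ for small $b$.

The derivative of a diffeomorphism of the cube carries tangent cones onto tangent cones. So $\chi$ preserves the set of points lying on exactly one facet, and it permutes the facets. By (9), the centers of the facets $\{h_p=0\}$ and $\{h_p=1\}$ map to points whose first $k$ coordinates lie in $(0,1)$. These two facets are therefore permuted among themselves, and $\partial_p\chi_p>0$ rules out a swap.

Thus $\chi_p(t,\cdot)$ is an increasing bijection of $I$. Call its inverse $G(t,\cdot)$. Inverting $h\mapsto(h_{1:k},\chi_p(h))$ gives

$$H_p=G(T,X),\qquad G(t,0)=0,\qquad\|G\|_{C^\beta}\lesssim1.$$

The density of $(T,X)$ is bounded. For $J=(x',x]$, Assumption 4 and (6) give

$$\big|\mathbb P(X\in J\mid T)-\{G(T,x)-G(T,x')\}\big|\lesssim\zeta|J|\le|J|\,b^\beta/\ell. \tag{10}$$

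*Step 3 (Debiased moments).* Let $f$ be an entry of $\omega_Q\pi_Q$ or $\omega_Q\pi_Q\pi_Q^\top$. It is supported in $Q$, and its derivatives of order $i\le2$ are $O(b^{-k-i})$. Since

$$D\nu(\hat T)^+\{\nu(T)-\nu(\hat T)\}=T-\hat T+O(\epsilon^2),$$

Taylor's theorem shows that the bracket in $\hat{\mathbb E}[f;J]$ has conditional mean $f(T)+O(b^{-k-2}\epsilon^2)$ given $U$.

By (9), $|\hat T-T|\le b$ for small $b$. So both the bracket and $f(T)$ vanish unless $T$ is within distance $b$ of $Q$. The probability that this happens and $X\in J$ is $O(b^k|J|)$. The bias of $\hat{\mathbb E}[f;J]$ for $\mathbb E[f(T)\mathbf 1\{X\in J\}]$ is therefore of order at most

$$|J|\,\epsilon^2/b^2=|J|\,b^{2\beta-2}/\ell\le|J|\,b^\beta/\ell.$$

For $s=2,4$, each summand has $s$-th moment $O\big((\lambda b^{k+1})^{-s}b^k|J|\big)$. As $k+2=p+1$, (6) bounds the variance of the average by

$$\frac{C|J|}{Mb^{p+1}}\lesssim|J|\,\epsilon^2.$$

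Its fourth central moment is at most

$$\frac C{(Mb^{p+1})^2}\Big(1+\frac1{nb^k}\Big)\lesssim\epsilon^4\le(b^\beta/\ell)^4.$$

Combining bias and fluctuation, the error of $\hat{\mathbb E}[f;J]$ has fourth moment $O((b^\beta/\ell)^4)$ for every $J$. It has second moment $O(b^{2\beta})$ when $|J|\le\ell$.

*Step 4 (Rank error and its increments).* Define

$$B_Q(x)=\mathbb E[(\omega_Q\pi_Q)(T)\,G(T,x)],\qquad\theta_Q=\Gamma_Q^{-1}B_Q,\qquad e_Q=\hat\theta_Q-\theta_Q.$$

The function $\theta_Q$ is bounded and Lipschitz, and $e_Q(0)=0$. Weighted least squares reproduces polynomials, so

$$|\pi_Q(t)^\top\theta_Q(x)-G(t,x)|\lesssim b^\beta\qquad(t\in Q,\ x\in I). \tag{11}$$

We have the identity

$$e_Q(x)=\hat\Gamma_Q^{-1}\Big\{\hat{\mathbb E}[\omega_Q\pi_Q;(0,x]]-B_Q(x)-(\hat\Gamma_Q-\Gamma_Q)\theta_Q(x)\Big\}.$$

Here $|\hat\Gamma_Q^{-1}|\le1/c_\Gamma$. Raising eigenvalues is Frobenius projection onto a convex set that contains $\Gamma_Q$, so it does not increase the error of $\hat\Gamma_Q$. Step 3 and (10) now give

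$$\mathbb E_2|e_Q(x)|^4\lesssim(b^\beta/\ell)^4\le b^{4\beta-4}\le b^{2\beta}. \tag{12}$$

For $0\le x-x'\le\ell$, subtract the identity at $x'$ from the identity at $x$. The first two terms in braces contribute $O(b^\beta)$ in root mean square, by Step 3 and (10) with $J=(x',x]$. The last contributes $O(\ell\cdot b^\beta/\ell)$, since $\theta_Q$ is Lipschitz. Hence

$$\mathbb E_2|e_Q(x)-e_Q(x')|^2\lesssim b^{2\beta}. \tag{13}$$

*Step 5 (Approximation on tubes).* Fix a value of $U$. It determines the cube $Q\ni\hat T$ and the index $j\ge0$ with $j\ell<X\le(j+1)\ell$, where we take $j=0$ if $X=0$. Neither depends on fold 2.

Put $\Delta=\pi_Q(\hat T)^\top e_Q(X)$. By (11) and the Lipschitz property of $G$,

$$\tilde H-\Delta=H_p+O(b^\beta+|\hat T-T|).$$

Expanding $g$ in its last argument gives

$$g(H)=g(\hat T,\tilde H)-\partial_pg(\hat T,\tilde H)\,\Delta+O(\Delta^2+b^\beta+|\hat T-T|).$$

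Define $v(U)=-\eta\,\partial_pg(\hat T,\tilde H)\,\pi_Q(\hat T)^\top e_Q(j\ell)$. Since $e_Q(0)=0$, this function belongs to $\mathcal V_{\rm tube}$. Moreover,

$$|\eta g(H)-\tilde\tau-v|\lesssim\eta\big\{|e_Q(X)-e_Q(j\ell)|+|e_Q(X)|^2+b^\beta+|\hat T-T|\big\}.$$

Square this bound, apply (12) and (13), and integrate over $U$ using (9). The result is

$$\mathbb E_2\inf_{v\in\mathcal V_{\rm tube}}\|\eta\,g\circ\phi^r-\tilde\tau-v\|^2\lesssim\eta^2b^{2\beta}. \tag{14}$$

*Step 6 (Assembly).* Outside $\mathcal E$, the choice $v=0$ gives error $O(\eta^2)$, because the extension of $g$ is bounded. Since $\mathbb P(\mathcal E^c)\lesssim b^{2\beta}$, (14) also holds after averaging over fold 1.

If $\ell=1$, then $\mathcal V_{\rm tube}=\{0\}$. If $\ell<1$, then $\dim\mathcal V_{\rm tube}\lesssim b^{-k}/\ell=Nb^{2\beta}$. In both cases,

$$\dim\mathcal V_{\rm tube}/n\lesssim\eta^2b^{2\beta}.$$

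Given folds 1 and 2, the response $\psi-\tilde\tau(U)$ has bounded conditional second moment and conditional mean $(\eta\,g\circ\phi^r-\tilde\tau)+\delta$. Apply (2), approximating the first part by (14) and the second by (3). This proves (8). ∎

### Proof of Theorem 1: lower bound

We use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Suppose the target has two possible versions on each of $S$ disjoint boxes, all $2^S$ combinations are allowed, and the two versions are at squared $L^2$ distance at least $d_0$ on each box. If changing one box gives a Kullback–Leibler divergence of at most $1/2$ between the sample laws, the minimax risk is at least $Sd_0/16$.

Take $U$ uniform and $\delta=0$. Let $0<b\le b_0$ and $\ell=\ell(b)$, so that $b\le\ell\le1$ and $Nb^{2\beta+p-1}\ell\le1$. We show that

$$\mathcal R_n\gtrsim\eta^2b^{2\beta} \tag{15}$$

in each of three cases:

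- **(a)** $p\ge k+2$.
- **(b)** $b\le b_1$, which means $Mb^{2\beta+p+1}\le\ell$.
- **(c)** $b\le b_2$, which means $b^\beta\le\zeta\ell$.

*Step 1 (Perturbations).* Regard $g$ as a function on $I^p$. There is a cube of side $s_0>0$ on which $|\partial_dg|\ge g_0>0$. Pack it with $S\asymp(b^{p-1}\ell)^{-1}$ boxes whose half-widths are

$$\ell'=\frac{s_0\ell}2\ \text{ in coordinate }d,\qquad b'=\frac{g_0s_0b}{32L}\ \text{ in the other coordinates}.$$

Let $y\in[-1,1]^p$ be the rescaled coordinates on a box. Fix a smooth $\sigma:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Put $\alpha=c_0b^\beta/\ell\le c_0$, where $c_0$ is a small positive constant.

In cases (a) and (b), the perturbation rotates $(y_j,y_d)$ through the angle $\alpha\sigma(|y|)$. In (a) we take $j>k$ with $j\ne d$, and in (b) we take $j=k$. This map preserves $|y|$, and its inverse is the same map with $-\alpha$. In polar coordinates on the $(y_j,y_d)$ plane, it shifts the angle by an amount that does not depend on the angle. It therefore preserves volume.

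In case (c), the perturbation is $y_d\mapsto y_d+\alpha\sigma(|y|)$. For small $c_0$, this is a diffeomorphism of the box with Jacobian $1+O(\alpha)$.

Let $\varphi$ apply the perturbation on any subset of the boxes and equal the identity elsewhere.

*Step 2 (Admissibility).* Coordinate $d$ moves by $O(\alpha\ell)=O(c_0b^\beta)$. In cases (a) and (b), coordinate $j$ moves by $O(\alpha b)=O(c_0b^{\beta+1}/\ell)$. The map $\varphi-\mathrm{id}$ is smooth, and its derivatives of order $i$ are $O(c_0b^{\beta-i})$. Interpolation between orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ gives $\|\varphi-\mathrm{id}\|_{C^\beta}\lesssim c_0$. As $L\ge2$, we have $\varphi\in\Phi$ for small $c_0$.

In cases (a) and (b), $H$ is exactly uniform. In case (c), $T$ is uniform and $|q-1|\le Cc_0b^\beta/\ell\le\zeta$ for small $c_0$. So Assumption 4 holds.

*Step 3 (Separation).* In cases (a) and (b), consider the set $\{|y|\le1/2,\ y_j\ge1/4\}$. There $y_j$ changes by at most $\alpha$, and $y_d$ increases by

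$$y_j\sin\alpha+y_d(\cos\alpha-1)\ge\alpha/8.$$

So $g$ changes in absolute value by at least

$$g_0\ell'\alpha/8-Lb'\alpha\ge g_0\ell'\alpha/16.$$

In case (c), it changes by at least $g_0\ell'\alpha$ on $\{|y|\le1/2\}$. In every case we may take $d_0\asymp c_0^2\eta^2b^{2\beta}\cdot b^{p-1}\ell$.

*Step 4 (Information).* Given $U$, the divergence between two laws of the form (1) is

$${\rm KL}(K_t,K_{t'})+\tfrac12\{m(t)-m(t')\}^2+\tfrac18(\tau-\tau')^2.$$

Changing one box changes $\tau$ by $O(c_0\eta b^\beta)$ on a set of volume $O(b^{p-1}\ell)$. The anchors do not move in cases (a) and (c). In case (b) only anchor $k$ moves, by $O(c_0b^{\beta+1}/\ell)$. By (4), the divergence between the sample laws is at most

$$Cc_0^2\Big\{Nb^{2\beta+p-1}\ell+\mathbf 1_{\rm(b)}\,\frac{Mb^{2\beta+p+1}}\ell\Big\}\le2Cc_0^2. \tag{16}$$

For small $c_0$, Assouad's lemma gives (15).

*Step 5 (Assembly).* If $p\ge k+2$, use case (a) with $b=b_0$. If $p=k+1$, take $b=\min\{b_0,\ b_1\vee b_2\}$, which satisfies (b) or (c). By (7), this gives the first term of the rate.

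For the second term, assume $\kappa>0$ and keep $\varphi=\mathrm{id}$. Let $\delta$ be a sum of optional smooth bumps of height $c_0\kappa h^\gamma$ on disjoint cubes of side $h=(1\vee n\kappa^2)^{-1/(2\gamma+p)}$. For small $c_0$ we have $\|\delta\|_{C^\gamma}\le\kappa$. Changing one bump gives divergence $O(c_0^2n\kappa^2h^{2\gamma+p})=O(c_0^2)$. Assouad's lemma gives $\mathcal R_n\gtrsim\kappa^2h^{2\gamma}=\rho_{\rm cal}$. The larger of the two lower bounds is at least half their sum. ∎

### Proof of Corollary 2

By Theorem 1 and (7), a rate gain occurs exactly when conditions 1 and 4 hold and $b_1\vee b_2=o(b_0)$. For fixed $s\in(0,1]$,

$$b_0\le\ell(sb_0)\le s^{-(2\beta+p-1)}b_0.$$

By (5), $b_1\le sb_0$ if and only if $M(sb_0)^{2\beta+p+1}\ge\ell(sb_0)$. Hence $b_1=o(b_0)$ if and only if $Mb_0^{2\beta+p}=M/(1\vee N)\to\infty$, which is condition 2. Likewise, $b_2\le sb_0$ if and only if $(sb_0)^\beta\ge\zeta\ell(sb_0)$. Hence $b_2=o(b_0)$ if and only if $\zeta=o(b_0^{\beta-1})$, which is condition 3. ∎

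### Proof of Proposition 3

If $\zeta\ge1$, then $b_0^\beta\le b_0\le\zeta\ell(b_0)$. So $b_2\ge b_0$, and Theorem 1 gives the first claim.

For the second, $2A\{Y-m(T)\}=\tau(U)+2A\xi$, where $2A\xi\sim N(0,4)$ is independent of $U$. Use the rotations of case (b) with $b=\ell=b_0$. Their admissibility and separation did not require $b\le b_1$. The observations now depend on $\varphi$ only through $\tau$, so the second term in (16) is absent, and (15) holds. The lower bound $\rho_{\rm cal}$ is unchanged. The upper bound follows from (2) and (3), applied to these pseudo-outcomes. ∎

### Proof of Corollary 4

Write $\rho=\min\{\rho_{\rm RCT},\rho_{\rm align}+\rho_{\rm shift}\}$. Projecting an encoder estimate onto $I^p$ does not increase its error. The CATE estimate $\eta\,g\circ\hat\phi^r$ then has loss $O(\eta^2r_\phi^2)$, so Theorem 1 gives the lower bound.

For the upper bound, regress each coordinate of $\lambda W$ over $\mathcal V(\beta,\lambda)$ and divide by $\lambda$. By (2) and (3), this estimates $\nu(T)$ with risk $O((1\vee M)^{-2\beta/(2\beta+p)})$, which is $O(\rho)$ because $\eta\le\lambda$. By Theorem 1, $\hat\tau/\eta$ estimates $g(H)$ with risk $O(\rho)$.

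The map $F(h)=(\nu(h_{1:k}),g(h))$ satisfies $|F(h)-F(h')|\gtrsim|h-h'|$, by Assumption 2 and $|\partial_pg|\ge1/L$. For each $u$, let $\hat\phi^r(u)$ be the lexicographically first point of $I^p$ whose image under $F$ is nearest to the pair of estimates. Its error is at most a constant multiple of their error, so $\mathbb E\,r_\phi^2\lesssim\rho$. ∎
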